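# Uniqueness of Scores, Entropies and Calibration Errors for Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

How should a forecast be judged when the data come from a set of probabilities? For a single probability, Shannon's uniqueness theorem and its relatives single out entropy, relative entropy and the log score. For sets of probabilities there are many competing proposals. We classify all scores that obey three rules: simplifying a task does not raise its score, independent tasks add, and a task costs at most the sum of its stages under the generalized Bayes rule. The solutions form a three-parameter family. They are the worst-case weighted sums of the aleatoric, epistemic and calibration terms of the log loss. No continuity, propriety or integral form is assumed. The family contains the objectives of group distributional robustness and of minimax regret. It follows that the uncertainty measures obeying these rules form a two-parameter family, and that channel capacity is, up to scale, the only one vanishing on precise probabilities. Replacing the worst case by the Hurwicz criterion leaves no nonzero continuous score. For set-valued forecasts the same rules exclude strict propriety but, with two further conditions, determine a unique calibration error.

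## 1 Introduction

The evaluation of precise forecasts has a canonical core. A few requirements on how forecasting tasks combine lead to Shannon entropy, relative entropy and the log score (Shannon, 1948; Kerridge, 1961; Hobson, 1969). Imprecise probability (IP) replaces a distribution by a set of distributions (Walley, 1991), and each of these quantities then has many plausible extensions.

Fröhlich and Williamson (2024) built a framework for evaluating forecasts under imprecise data models and connected it to distributionally robust optimization (DRO). Their work leaves three foundational questions open.

- **Q1.** Their score aggregates losses by the worst case. Is this MinMax form necessary, or could a criterion such as Hurwicz's serve as well?
- **Q2.** Which quantities deserve to be called the entropy of a set of probabilities? This includes the long-standing problem of separating aleatoric from epistemic uncertainty (Klir, 2006; Hüllermeier and Waegeman, 2021).
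- **Q3.** Their calibration is a condition checked one loss at a time. Is there a canonical measure of how badly it fails?

We answer these questions axiomatically. Theorems 2.2 and 2.5 classify all scores of precise forecasts under imprecise data models that are monotone, additive and satisfy a chain inequality. Proposition 2.6 addresses Q1 and Corollary 2.7 addresses Q2. Theorem 3.3 treats imprecise forecasts and addresses Q3. The main difficulty is that Shannon's chain rule cannot hold with equality for sets of probabilities (Remark 2.3). The usual method of solving a functional equation is therefore unavailable, and lower bounds must be extracted from an axiom that gives only upper bounds.

### 1.1 Data Models, Products and Conditioning

All possibility sets $\Omega$ are finite, and logarithms have base 2. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. A *credal set* $\mathcal P$ is a nonempty compact convex subset of the simplex $\Delta(\Omega)$. Its upper expectation is
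$$\overline R_{\mathcal P}(Z)=\max_{P\in\mathcal P}\mathbb E_P[Z].$$
Its support $\operatorname{supp}\mathcal P$ consists of the points of positive upper probability. On $N$ points, $u_N$ is the uniform distribution and $V_N$ is the vacuous credal set, that is, the whole simplex. We use three operations.

*Coarsening.* For a map $f$ from $\Omega$ to a finite set, $f_*P$ is the law of $f$ under $P$, and $f_*\mathcal P=\{f_*P:P\in\mathcal P\}$.

*Products.* The strong product is $\mathcal P\otimes\mathcal P'=\operatorname{conv}\{P\times P':P\in\mathcal P,\ P'\in\mathcal P'\}$. Thus $\mathcal P^{\otimes n}$ describes $n$ independent draws whose laws may vary within $\mathcal P$. This is the data model on which Fröhlich and Williamson focus.

*Conditioning.* For a variable $X$ on $\Omega$ and $x\in\operatorname{supp}X_*\mathcal P$, let $\mathcal P_{|x}$ be the closure of
$$\{P(\cdot\mid X=x):P\in\mathcal P,\ P(X=x)>0\}.$$
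This credal set is the generalized Bayes rule (GBR), with Walley's regular extension when the lower probability vanishes. We also write $Q_{|x}=Q(\cdot\mid X=x)$. Quantities conditioned on values outside the support are set to zero.

A *mixture over* $\mathcal P$ consists of finitely many $P_1,\dots,P_G\in\mathcal P$ and probability weights $\pi$. It defines a joint law by $\Theta\sim\pi$ and $\omega\sim P_\Theta$. The law of $\omega$ is $P_\pi=\sum_g\pi_gP_g$. In group DRO, $\Theta$ is the hidden group.

## 2 IP Scores

We begin with constant, precise forecasts. A *task* is a pair $(\mathcal P,Q)$, where the data model $\mathcal P$ is a credal set on some $\Omega$ and the forecast $Q\in\Delta(\Omega)$ is positive on $\operatorname{supp}\mathcal P$.

**Definition 2.1.** A *score* is a real function $S$ on all tasks with the following properties.

- **S1 (Monotonicity).** If $\mathcal P'\subseteq f_*\mathcal P$, then $S(\mathcal P',f_*Q)\le S(\mathcal P,Q)$.
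- **S2 (Additivity).** $S(\mathcal P\otimes\mathcal P',Q\times Q')=S(\mathcal P,Q)+S(\mathcal P',Q')$.
- **S3 (Chain inequality).** For every variable $X$,
$$S(\mathcal P,Q)\le S(X_*\mathcal P,X_*Q)+\overline R_{\mathcal P}\big(S(\mathcal P_{|X},Q_{|X})\big).$$

By S1, merging outcomes or ruling out distributions cannot make a task harder. For S3, imagine that the outcome is revealed in two stages. The right side lets nature choose its distribution separately for each stage, so it should bound the cost of the whole task.

**Theorem 2.2 (Classification of scores).** *A function $S$ is a score if and only if there are $a,c\ge0$ and $b\ge\max(a,c)$ such that $S=S_{a,b,c}$, where*
$$S_{a,b,c}(\mathcal P,Q)=\sup_{\text{mixtures over }\mathcal P}\Big[a\,H(\omega\mid\Theta)+b\,I(\Theta;\omega)+c\,D(P_\pi\|Q)\Big].\tag{1}$$
*The parameters are the scores of the fair forecast against a fair bit, a vacuous bit and a sure bit:*
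$$a=S(\{u_2\},u_2),\qquad b=S(V_2,u_2),\qquad c=S(\{\delta_1\},u_2).\tag{2}$$

The proof is in Appendices A.1 and A.2. The three terms in (1), taken without weights, sum to the expected log loss of $Q$. They correspond to the irreducible, grouping and calibration losses of Kull and Flach (2015). The first two are also the usual Bayesian measures of aleatoric and epistemic uncertainty. The axioms mention neither logarithms nor mixing weights, yet the only freedom they leave is to price these three terms.

**Remark 2.3.** Equality in S3 would force $S=0$. Indeed, $S(V_3,u_3)=b\log3$, whereas revealing the outcome through two binary questions makes the right side of S3 at least $2b$.

Neither S2 nor S3 can be dropped. The function $\log|\operatorname{supp}\mathcal P|$ satisfies S1 and S2. The supremum of $I(\Theta;\omega)$ over mixtures with at most two components satisfies S1 and S3. Neither has the form (1): the first is discontinuous, and the second is nonzero and bounded.

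### 2.1 Features and Distributional Robustness

Now consider a real function of tasks on products $\mathcal X\times\mathcal Y$, where the first coordinate is a feature and the second a label. Given a task $(\mathcal P,Q)$ on $\Omega$ and variables $X,Y$, write $S_{\mathcal P,Q}(Y|X)$ for its value on the image task under $(X,Y)$. We omit $X$ when it is constant.

**Definition 2.4.** Such a function is a *conditional score* if the following hold.

- **F1.** $S_{\mathcal P',Q}(Y'|X')\le S_{\mathcal P,Q}(Y|X)$ whenever $\mathcal P'\subseteq\mathcal P$, the variables $X$ and $X'$ are functions of each other, and $Y'$ is a function of $(X,Y)$.
- **F2.** $S_{\mathcal P\otimes\mathcal P',Q\times Q'}(Y,Y'|X,X')=S_{\mathcal P,Q}(Y|X)+S_{\mathcal P',Q'}(Y'|X')$, where the primed variables belong to the second factor.
- **F3.** $S_{\mathcal P,Q}(Y,Z|X)\le S_{\mathcal P,Q}(Y|X)+S_{\mathcal P,Q}(Z|X,Y)$.
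- **F4.** $S_{\mathcal P,Q}(Y|X)\le\overline R_{\mathcal P}\big(S_{\mathcal P_{|X},Q_{|X}}(Y)\big)$.

F3 and F4 split S3 into two steps. Put $D_P(Q)=\mathbb E_P\big[D(Y_*P_{|X}\,\|\,Y_*Q_{|X})\big]$.

**Theorem 2.5 (Classification with features).** *The conditional scores are exactly*
$$S_{a,b,c}(Y|X)=\sup_{\text{mixtures over }\mathcal P}\Big[a\,H(Y\mid X,\Theta)+b\,I(\Theta;Y\mid X)+c\,D_{P_\pi}(Q)\Big],\tag{3}$$
*with $a,c\ge0$ and $b\ge\max(a,c)$. In particular, they depend on $Q$ only through the predictor $Q(y|x)$.*

The proof is in Appendix A.3. For $b=c=1$, formula (3) becomes
$$\max_{P\in\mathcal P}\Big(\mathbb E_P[-\log Q(Y|X)]-(1-a)H_P(Y|X)\Big).\tag{4}$$
At $a=1$ this is the IP score of Fröhlich and Williamson for the log loss, and hence the group DRO objective (Sagawa et al., 2020). At $a=0$ it is the minimax regret objective (Agarwal and Zhang, 2022).

The DRO objective is, up to scale, the only member of (3) that is the upper expectation of a pointwise loss. Evaluating at point masses shows that such a loss must be $-c\log Q(y|x)$, and (2) then gives $a=b=c$.

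### 2.2 The Necessity of MinMax

Pessimism appears twice in Definition 2.1: S1 charges more for larger data models, and S3 uses an upper expectation. For continuous scores, both can be derived.

Call $A$ an *aggregator* if it assigns a number $A_{\mathcal P}(Z)\le\overline R_{\mathcal P}(Z)$ to each credal set $\mathcal P$ and real function $Z$, and is nondecreasing and positively homogeneous in $Z$. The Hurwicz criteria, which average the upper and lower expectations, are examples. So is the expectation under a selected element of $\mathcal P$.

**Proposition 2.6.** *Let $A$ be an aggregator. Let $S$ be a nonzero real function on tasks that is Hausdorff continuous in $\mathcal P$ for each $Q$. Suppose that $S(f_*\mathcal P,f_*Q)\le S(\mathcal P,Q)$ for all $f$, that S2 holds, and that S3 holds with $A_{X_*\mathcal P}$ in place of $\overline R_{\mathcal P}$. Then $S$ has the form (1), and*
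$$A_{\mathcal P}(Z)=\overline R_{\mathcal P}(Z)\qquad\text{for all }\mathcal P\text{ and all }Z\ge0.$$

The proof is in Appendix A.4. Within this class of scores, Q1 thus has a definite answer: no aggregator less cautious than the worst case is possible.

### 2.3 The Family of Entropies

An *uncertainty measure* is a score that does not depend on the forecast. Equivalently, it is a real function $U$ on credal sets such that
$$\begin{aligned}
&\mathcal P'\subseteq f_*\mathcal P\ \Longrightarrow\ U(\mathcal P')\le U(\mathcal P),\\
&U(\mathcal P\otimes\mathcal P')=U(\mathcal P)+U(\mathcal P'),\\
&U(\mathcal P)\le U(X_*\mathcal P)+\overline R_{\mathcal P}\big(U(\mathcal P_{|X})\big).
\end{aligned}$$

**Corollary 2.7.** *The uncertainty measures are exactly*
$$U_{a,b}(\mathcal P)=\inf_Q\max_{P\in\mathcal P}\big[aH(P)+bD(P\|Q)\big],\qquad0\le a\le b.$$
*Moreover:*

1. *$U_{a,b}(\mathcal P)=\inf_QS_{a,b,c}(\mathcal P,Q)$ for every $c\in[0,b]$. Thus the uncertainty measures are precisely the Bayes risks of scores.*
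2. *Normalize by $U(V_2)=1$. The only measure that vanishes on precise probabilities is the channel capacity $U_{0,1}=\sup I(\Theta;\omega)$. The only one that extends Shannon entropy is the upper entropy $U_{1,1}=\max_{P\in\mathcal P}H(P)$.*
3. *No nonzero measure vanishes on vacuous sets. No measure is the sum of two nonzero measures that are not proportional.*

The proof is in Appendix A.5. Under these axioms, total and epistemic uncertainty each have exactly one normalized measure. There is no decomposition "total = aleatoric + epistemic" in which all three terms are uncertainty measures. The split holds for each mixture inside the supremum in (1), but the maximizing mixture depends on the weights.

## 3 IP Calibration

We now allow the forecast to be a credal set $\mathcal Q$, and consider real functions $C(\mathcal P,\mathcal Q)$ on pairs with $\operatorname{supp}\mathcal P\subseteq\operatorname{supp}\mathcal Q$. Given a credal set $\mathcal Q_\circ$ on $\mathcal X$ and credal sets $\mathcal Q_x$ on $\mathcal Y$, the *two-stage forecast* is the credal set
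$$\mathcal Q_\circ\ltimes(\mathcal Q_x)=\{(x,y)\mapsto Q_\circ(x)Q_x(y):Q_\circ\in\mathcal Q_\circ,\ Q_x\in\mathcal Q_x\}.$$
The three axioms take the following form.

- **C1.** If $\mathcal P'\subseteq f_*\mathcal P$ and $\mathcal Q'\supseteq f_*\mathcal Q$, then $C(\mathcal P',\mathcal Q')\le C(\mathcal P,\mathcal Q)$.
- **C2.** $C(\mathcal P\otimes\mathcal P',\mathcal Q\otimes\mathcal Q')=C(\mathcal P,\mathcal Q)+C(\mathcal P',\mathcal Q')$.
- **C3.** $C\big(\mathcal P,\mathcal Q_\circ\ltimes(\mathcal Q_x)\big)\le C(X_*\mathcal P,\mathcal Q_\circ)+\overline R_{\mathcal P}\big(C(Y_*\mathcal P_{|X},\mathcal Q_X)\big)$.

### 3.1 The Failure of Strict Propriety

C1 never penalizes a wider forecast. One might hope to drop it and obtain a strictly proper evaluation, uniquely minimized at $\mathcal Q=\mathcal P$. The other two axioms already prevent this.

**Proposition 3.1.** *If $C$ is invariant under injective relabelling and satisfies C2 and C3, then $C(\{\delta_1\},V_2)\le C(\{\delta_1\},\{\delta_1\})=0$.*

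*Proof.* The equality follows from C2 and invariance. Put $e=C(\{\delta_1\},V_2)$. By C2, the forecast $V_4$ has value $2e$ against a sure outcome $\omega$. It is also a two-stage forecast whose first stage asks whether $\omega$ occurred, so C3 bounds its value by $e+0$. Hence $e\le0$. ∎

We therefore measure calibration on its own. The sharpness of a forecast can be measured separately by Corollary 2.7.

### 3.2 Measuring Calibration Error

**Definition 3.2.** A *calibration error* is a function satisfying C1–C3 and the following two conditions.

- **C4 (Truth).** $C(\mathcal P,\mathcal P)=0$.
- **C5 (Locality).** $C(\{\delta_\omega\},\mathcal Q)$ depends only on $\max_{Q\in\mathcal Q}Q(\omega)$.

C5 adapts the locality condition for precise scoring rules (Bernardo, 1979). In insurance terms, when an event is certain, the error depends only on the premium quoted for that event.

**Theorem 3.3 (Uniqueness of the calibration error).** *The calibration errors are exactly the nonnegative multiples of*
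$$K(\mathcal P,\mathcal Q)=\max_{P\in\mathcal P}\min_{Q\in\mathcal Q}D(P\|Q).$$

The proof is in Appendix A.6.

### 3.3 The GBR and the Price of Precision

A predictor $x\mapsto\mathcal Q_x$ makes no claim about the features, so we identify it with $\Delta(\mathcal X)\ltimes(\mathcal Q_x)$. For a loss $\ell(\alpha,y)$, let $\ell_x$ be the loss vector of the MinMax action under $\mathcal Q_x$. In the terminology of Fröhlich and Williamson, the predictor is *sub-calibrated* on the feature partition if
$$\overline R_{\mathcal P}\Big(\mathbf 1_{X=x}\big(\ell_x(Y)-\overline R_{\mathcal Q_x}(\ell_x)\big)\Big)\le0\qquad\text{for all }x.$$

**Corollary 3.4.** *The calibration error $K$ of a predictor is*
$$\max_{P\in\mathcal P}\mathbb E_P\Big[\min_{Q\in\mathcal Q_X}D(Y_*P_{|X}\|Q)\Big].$$
*It vanishes exactly when each $\mathcal Q_x$ contains the GBR forecast $Y_*\mathcal P_{|x}$, or equivalently when the predictor is sub-calibrated for every loss. Its infimum over precise predictors is the conditional capacity $\sup I(\Theta;Y\mid X)$.*

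*Proof.* The formula is the chain rule for $D$, with the first-stage forecast chosen as $X_*P$. The criterion for vanishing follows because $\mathcal Q_x$ is closed. Containment implies sub-calibration. If containment fails, a separating linear function, used as a loss that ignores the action, violates sub-calibration. For precise predictors the formula is (4) with $a=0$. Its infimum is given by Lemma A.1 with $(a,b,c)=(0,1,0)$. ∎

The two uniqueness results meet here. The epistemic uncertainty of a data model is the calibration error that a precise forecaster cannot avoid, and that an imprecise forecaster can remove entirely.

## 4 Examples

**An interval.** Let the probability of rain lie in $[0.2,0.3]$. The upper entropy is about $0.881$ bits. The capacity is about $0.0097$ bits, attained by the forecast $q\approx0.249$ that equalizes the divergences from the two endpoints. The DRO-optimal precise forecast is $0.3$. Its calibration error is about $0.037$ bits, nearly four times the precise optimum. The interval itself has error zero.

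**Conditional value at risk.** Let $\mathcal P=\{P:P\le u_N/\alpha\}$, where $\alpha N\in\{1,\dots,N\}$. Then
$$U_{a,b}(\mathcal P)=a\log(\alpha N)+b\log(1/\alpha).$$
The forecast $u_N$ gives the upper bound. Mixing the uniform laws on all subsets of size $\alpha N$ with equal weights gives the lower bound.

**Disjoint groups.** If $P_1,\dots,P_G$ have disjoint supports and $b>0$, then
$$U_{a,b}(\operatorname{conv}\{P_g\})=b\log\sum_g2^{aH(P_g)/b}.\tag{5}$$
The weights $\pi_g\propto2^{aH(P_g)/b}$ give the lower bound, and the forecast $P_\pi$ gives the upper bound.

## 5 Related Work

Our setting, the IP score, sub-calibration and its relation to the GBR come from Fröhlich and Williamson (2024). Grünwald and Dawid (2004) connect maximum entropy to minimax decisions. The identity between capacity and minimax regret is the classical redundancy–capacity theorem (see Davisson and Leon-Garcia, 1980). Lemma A.1 is a routine combination of these two dualities. Our contribution is the converse direction: no other functionals satisfy the axioms. Proposition 3.1 is in the spirit of the impossibility theorem of Seidenfeld et al. (2012), under different hypotheses.

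Axioms for uncertainty in IP have a long history (Klir, 2006; Bronevich and Klir, 2010; Bronevich and Rozenberg, 2021). Harmanec (1995) shows that upper entropy is the smallest measure on belief functions satisfying a list of requirements. Lang et al. (2026) adapt Shannon's grouping argument to sublinear expectations. Candidates for epistemic uncertainty include the entropy gap and the generalized Hartley measure (Abellán et al., 2006), volume (Sale et al., 2023), measures built from proper scores (Hofman et al., 2024), and distances (Chau et al., 2025; Gonzalez-Garcia et al., 2026). Hsu and Calmon (2022) use capacity to measure disagreement among classifiers. We know of no earlier classification of scores under imprecise data models, or of a uniqueness theorem for capacity among functionals of credal sets.

Much of this literature follows Aczél et al. (1974) in requiring subadditivity, which bounds a joint uncertainty by the sum of the marginal ones. We use the chain inequality because subadditivity excludes epistemic measures. Take a vacuous bit $\Theta$, an independent fair bit $X$, and $Y=\Theta\oplus X$. Both $X$ and $Y$ are fair bits, but their joint model is a relabelling of $V_2\otimes\{u_2\}$. Subadditivity would therefore force $b\le a$. This is the standard example of dilation (Walley, 1991; Seidenfeld and Wasserman, 1993).

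Our proofs borrow several ideas. Identifying an additive functional through large products is the method of Wilming et al. (2017) and Mu et al. (2021). The split of an outcome into $I(\Theta;\omega)$ chosen bits and $H(\omega|\Theta)$ random bits is suggested by the reverse Shannon theorem (Bennett et al., 2014). We also use the arguments behind Fano's inequality, the leftover hash lemma (Impagliazzo et al., 1989) and a rank inequality of Wyner (1972). The ratio $e$ in Appendix A.6 is the growth-optimal e-variable of Grünwald et al. (2024).

## 6 Discussion

Three rules for combining tasks reduce the choice of a score to three numbers, which can be read off from a single bit. The same rules determine the possible entropies and, with C4 and C5, the calibration error.

The scope of these results is set by the axioms. They concern summaries defined consistently across all finite outcome spaces. An agent with one fixed decision problem still has good reason to use a score tailored to it. The chain inequality is a substantive requirement, as Remark 2.3 shows.

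Two problems remain open here. For imprecise forecasts we have classified calibration errors, but not all solutions of C1–C3. We also have not classified the larger family obtained by replacing the upper expectation in S3 with a maximum over $x$.

## References

- Abellán, J., Klir, G. J., and Moral, S. (2006). Disaggregated total uncertainty measure for credal sets. *Int. J. General Systems* 35.
- Aczél, J., Forte, B., and Ng, C. T. (1974). Why the Shannon and Hartley entropies are 'natural'. *Adv. Appl. Probab.* 6.
- Agarwal, A., and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.
- Bennett, C. H., Devetak, I., Harrow, A. W., Shor, P. W., and Winter, A. (2014). The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. *IEEE Trans. Inf. Theory* 60.
- Bernardo, J. M. (1979). Expected information as expected utility. *Ann. Statist.* 7.
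- Bronevich, A., and Klir, G. J. (2010). Measures of uncertainty for imprecise probabilities: an axiomatic approach. *Int. J. Approx. Reasoning* 51.
- Bronevich, A., and Rozenberg, I. (2021). Generalized Hartley measures on credal sets. *ISIPTA*.
- Chau, S. L., Caprio, M., and Muandet, K. (2025). Integral imprecise probability metrics. arXiv:2505.16156.
- Davisson, L., and Leon-Garcia, A. (1980). A source matching approach to finding minimax codes. *IEEE Trans. Inf. Theory* 26.
- Fröhlich, C., and Williamson, R. C. (2024). Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.
- Gonzalez-Garcia, X., et al. (2026). Quantification of credal uncertainty: a distance-based approach. arXiv:2603.27270.
- Grünwald, P., and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32.
- Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86.
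- Harmanec, D. (1995). Toward a characterization of uncertainty measure for the Dempster–Shafer theory. *UAI*.
- Hobson, A. (1969). A new theorem of information theory. *J. Stat. Phys.* 1.
- Hofman, P., Sale, Y., and Hüllermeier, E. (2024). Quantifying aleatoric and epistemic uncertainty with proper scoring rules. arXiv:2404.12215.
- Hsu, H., and Calmon, F. (2022). Rashomon capacity: a metric for predictive multiplicity in classification. *NeurIPS*.
- Hüllermeier, E., and Waegeman, W. (2021). Aleatoric and epistemic uncertainty in machine learning. *Machine Learning* 110.
- Impagliazzo, R., Levin, L., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
- Kerridge, D. F. (1961). Inaccuracy and inference. *J. R. Stat. Soc. B* 23.
- Klir, G. J. (2006). *Uncertainty and Information*. Wiley.
- Kull, M., and Flach, P. (2015). Novel decompositions of proper scoring rules for classification. *ECML PKDD*.
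- Lang, W.-X., Yang, S., Zhang, J., and Ma, Z. (2026). Nonlinear information theory: characterizing distributional uncertainty in communication models with sublinear expectation. arXiv:2603.16700.
- Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.
- Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. (2020). Distributionally robust neural networks for group shifts. *ICLR*.
- Sale, Y., Caprio, M., and Hüllermeier, E. (2023). Is the volume of a credal set a good measure for epistemic uncertainty? *UAI*.
- Seidenfeld, T., Schervish, M., and Kadane, J. (2012). Forecasting with imprecise probabilities. *Int. J. Approx. Reasoning* 53.
- Seidenfeld, T., and Wasserman, L. (1993). Dilation for sets of probabilities. *Ann. Statist.* 21.
- Shannon, C. E. (1948). A mathematical theory of communication. *Bell Syst. Tech. J.* 27.
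- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
- Wilming, H., Gallego, R., and Eisert, J. (2017). Axiomatic characterization of the quantum relative entropy and free energy. *Entropy* 19.
- Wyner, A. D. (1972). An upper bound on the entropy series. *Information and Control* 20.

## A Appendix

### A.1 Duality and Verification of the Axioms

Fix $a,c\ge0$ and $b\ge\max(a,c)$. For a task on $\mathcal X\times\mathcal Y$, call a kernel $R(y|x)$ *admissible* if it is positive on $\operatorname{supp}\mathcal P$. Define
$$\begin{aligned}
s(P;Q,R)&=c\,\mathbb E_P[-\log Q(Y|X)]+(b-c)\,\mathbb E_P[-\log R(Y|X)]-(b-a)H_P(Y|X)\\
&=aH_P(Y|X)+cD_P(Q)+(b-c)D_P(R).
\end{aligned}$$
We use the same notation without features. The function $s$ is nonnegative and adds over products. It is continuous and convex in $P$, since conditional entropy is concave. Consequently, for product forecasts and kernels, its maximum over a strong product is the sum of the maxima over the factors.

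**Lemma A.1.** $S_{a,b,c}(Y|X)=\inf_{R\text{ admissible}}\max_{P\in\mathcal P}s(P;Q,R)$.

*Proof.* We use the following case of Sion's (1958) theorem. If $\mathcal G$ and $\mathcal R$ are convex subsets of Euclidean spaces, $\mathcal G$ is compact, and $g$ is continuous, concave on $\mathcal G$ and convex on $\mathcal R$, then $\inf_{\mathcal R}\max_{\mathcal G}g=\max_{\mathcal G}\inf_{\mathcal R}g$.

Let $\mathcal R$ be the set of admissible kernels. Let $\mathcal G$ be the convex hull of the compact set $\{(P,H_P(Y|X)):P\in\mathcal P\}$. Its points are exactly the pairs $(P_\pi,H(Y|X,\Theta))$ arising from mixtures. The function $g=\sum_h\pi_hs(P_h;Q,R)$ is linear in this pair and convex in $R$. Its infimum over $R$ is
$$c\,\mathbb E[-\log Q(Y|X)]+(b-c)H(Y|X)-(b-a)H(Y|X,\Theta),$$
which equals the bracket in (3). ∎

We can now check that (3) satisfies the axioms.

- F1 holds because each of its three terms obeys data processing, and a smaller credal set has fewer mixtures.
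- For F2, product mixtures give "$\ge$", and product kernels in Lemma A.1 give "$\le$".
- F3 holds because, for a fixed mixture, each term obeys the chain rule with equality.
- For F4, choose each $R(\cdot|x)$ nearly optimal in Lemma A.1 for the task $(Y_*\mathcal P_{|x},Q(\cdot|x))$. Then use $s(P;Q,R)=\mathbb E_P\big[s(P(\cdot|X);Q(\cdot|X),R(\cdot|X))\big]$.

For any conditional score, the restriction to constant features satisfies S1 by F1, S2 by F2, and S3 by F3 and F4. Hence (1) is a score. Direct evaluation gives (2).

### A.2 Proof of Theorem 2.2

Let $S$ be a score and define $a,b,c$ by (2). By S1, $a,c\le b$.

#### Step 1: Elementary values

By S1 applied in both directions, $S$ is invariant under maps that are injective on the support of the forecast. By S2 the one-point task has score zero. Applying S1 to a constant map gives $S\ge0$.

Let $\varphi(\gamma)=S(\{\delta_1\},\operatorname{Ber}(\gamma))$ for $\gamma\in(0,1]$. Applying S1 and S3 to the indicator of $\omega$ gives $S(\{\delta_\omega\},Q)=\varphi(Q(\omega))$. By S2, $\varphi(\gamma\gamma')=\varphi(\gamma)+\varphi(\gamma')$. Since $\varphi\ge0$, it is monotone, and therefore
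$$S(\{\delta_\omega\},Q)=-c\log Q(\omega).\tag{6}$$

Next suppose that $Q'\ge Q$ on $B=\operatorname{supp}\mathcal P$. There is a coupling $(X,Y)$ of $Q$ and $Q'$ with $Y=X$ whenever $X\in B$. Use it as a forecast for the diagonal copy of $\mathcal P$. By S1 for $Y$ and S3 for $X$, we get $S(\mathcal P,Q')\le S(\mathcal P,Q)+0$.

Thus $S$ depends only on the restriction of the forecast to $B$, and is nonincreasing in that restriction. We may therefore use sub-probabilities $\mu$ as forecasts, placing the missing mass on a new point. S2 remains valid. Taking a product with $(\{\delta_1\},\operatorname{Ber}(\gamma))$ yields
$$S(\mathcal P,\gamma\mu)=S(\mathcal P,\mu)-c\log\gamma\qquad(0<\gamma\le1).\tag{7}$$

For an integer $L\ge0$, S2 gives $S(\{u_{2^L}\},u_{2^L})=aL$ and $S(V_{2^L},u_{2^L})=bL$. Embedding the smaller support in the larger one and using monotonicity in both arguments, we obtain
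$$Q\ge2^{-L}\text{ on }\operatorname{supp}\mathcal P\ \Longrightarrow\ S(\mathcal P,Q)\le bL,\qquad\quad S(V_N,u_N)\ge b\lfloor\log N\rfloor.\tag{8}$$
If $b=0$, then $S=0$ and we are done. **From now on we rescale so that $b=1$.**

#### Step 2: Auxiliary labels

The next lemma lets us attach a short label to the outcome. The label may depend on which $P\in\mathcal P$ is in force.

**Lemma A.2.** *Let $(\mathcal P,Q)$ be a task on $\mathcal X\times\mathcal Y$, and let $J$ be an index set with $|J|\le2^k$ for an integer $k$. For $x\in\operatorname{supp}X_*\mathcal P$ and $j\in J$, let $\mathcal C_{x,j}$ be either empty or a credal set with $S(\mathcal C_{x,j},Q(\cdot|x))\le v_j$. Suppose that every $P\in\mathcal P$ extends to a law of $(X,Y,F)$, with $F\in J$, such that*

1. *the law of $Y$ given $X=x,F=j$ lies in $\mathcal C_{x,j}$ whenever it is defined, and*
2. *$\mathbb E[v_F]\le v$.*

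*Then $S(\mathcal P,Q)\le S(X_*\mathcal P,X_*Q)+k+v$. If $S$ is the restriction of a conditional score, then also $S_{\mathcal P,Q}(Y|X)\le k+v$.*

*Proof.* Let $\mathcal J$ be the set of all laws that satisfy both conditions and whose $(X,Y)$-marginal lies in $\mathcal P$. Condition 1 says that each slice with fixed $(x,j)$ lies in a closed convex cone. So $\mathcal J$ is a credal set, and its marginal is $\mathcal P$. Use the forecast $Q\times u_{|J|}$.

By S1, $S(\mathcal P,Q)$ is at most the score of this task. Apply S3 twice, revealing $X$, then $F$, then $Y$. The first stage costs $S(X_*\mathcal P,X_*Q)$. The second costs at most $k$ by (8). The third costs at most $\overline R_{\mathcal J}(v_F)\le v$.

For a conditional score, F1, F3 and F4 on the same task give
$$S(Y|X)\le S(F,Y|X)\le S(F|X)+S(Y|X,F)\le k+v.\qquad∎$$

**Lemma A.3.** *Let $\mathcal P,\mathcal P'$ be credal sets on $2^L$ points, and let $u$ be uniform. If every element of $\mathcal P$ is within total variation distance $\varepsilon$ of an element of $\mathcal P'$, then*
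$$S(\mathcal P,u)\le S(\mathcal P',u)+2+\varepsilon L.$$

*Proof.* Let $\mathcal K$ consist of the laws of $(X,Y)$ with $X$-marginal in $\mathcal P'$ and $\Pr(X\ne Y)\le\varepsilon$. By maximal coupling, $Y_*\mathcal K\supseteq\mathcal P$. The forecast $Q(x,y)=u(x)(\delta_x(y)+u(y))/2$ has uniform marginals, so $S(\mathcal P,u)\le S(\mathcal K,Q)$.

Apply Lemma A.2 to $(\mathcal K,Q)$ with $F=\mathbf 1_{X\ne Y}$, $\mathcal C_{x,0}=\{\delta_x\}$ and $\mathcal C_{x,1}=V_{2^L}$. By (8) we may take $v_0=1$ and $v_1=L+1$. Thus $k=1$ and $v=1+\varepsilon L$. ∎

#### Step 3: Laws with small atoms

**Lemma A.4.** *For integers $L\ge1$ and $0\le r\le L$, let $\mathcal B_{L,r}$ be the set of laws on $\{0,1\}^L$ with all atoms at most $2^{-r}$. Then*
$$S(\mathcal B_{L,r},u_{2^L})\le L-(1-a)r+2\log L+4.$$

*Proof.* Put $d=\lceil2\log L\rceil$. If $r\le d$, the claim follows from (8). Otherwise let $m=r-d$.

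Identify $\{0,1\}^L$ linearly with the field of order $2^L$. Consider $(\sigma,Y)$ with data model $\{u_{2^L}\}\otimes\mathcal B_{L,r}$ and the uniform forecast. Let $\sigma'=\sigma$ if $\sigma\ne0$, and $\sigma'=1$ otherwise. Let $W$ be the first $m$ bits of $\sigma'Y$.

For $y\ne y'$, exactly $2^{L-m}-1$ nonzero values of $\sigma$ give $y$ and $y'$ the same $W$. Their collision probability is therefore at most $2^{-m}$. Under any law in the data model, the squared masses of $(\sigma,W)$ thus sum to at most $2^{-L}(2^{-r}+2^{-m})$. By Cauchy–Schwarz, $(\sigma,W)$ is within total variation distance $\frac12 2^{(m-r)/2}\le1/(2L)$ of uniform.

Under the forecast, $(\sigma,W)$ is exactly uniform. By Lemma A.3, the task of forecasting $(\sigma,W)$ has score at most $a(L+m)+3$. Given $(\sigma,W)$, the forecast is uniform on $2^{L-m}$ points. Now S2, S3 and (8) give
$$aL+S(\mathcal B_{L,r},u_{2^L})\le a(L+m)+3+(L-m).$$
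Cancel $aL$ and substitute $m=r-d$. ∎

#### Step 4: The upper bound

We show that for every task without features and every admissible $R$,
$$S(\mathcal P,Q)\le\max_{P\in\mathcal P}s(P;Q,R).\tag{9}$$
By Lemma A.1, this gives $S\le S_{a,1,c}$.

Choose an integer $M$ with $Q,R>2^{-M}$ on $\operatorname{supp}\mathcal P$. Partition this support into cells $T_{ij}$ according to
$$i=\lfloor-\log Q(\omega)\rfloor+1,\qquad j=\lfloor-\log R(\omega)\rfloor+1.$$
Then $1\le i,j\le M$, and $|T_{ij}|\le2^L$ for $L=\min(i,j)$. For $0\le r\le L$, let $\mathcal C_{ijr}$ be the set of laws on $T_{ij}$ with atoms at most $2^{-r}$.

On $T_{ij}$ we have $Q\ge2^{L-i}\cdot2^{-L}$. If $\mathcal C_{ijr}$ is nonempty, embed it in $\mathcal B_{L,r}$. By (7), Lemma A.4 and $L\le j$,
$$S(\mathcal C_{ijr},Q)\le v_{ijr}:=ci+(1-c)j-(1-a)r+2\log M+4.$$

Given $P\in\mathcal P$, draw $\omega\sim P$, and then draw $\xi$ uniformly from $(0,P(\omega))$. Let $T_{ij}$ be the cell containing $\omega$, and set
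$$E=\{\omega'\in T_{ij}:P(\omega')>\xi\},\qquad r=\lfloor\log|E|\rfloor.$$
Given $(i,j,\xi)$, the outcome is uniform on $E$. Hence its law given $F=(i,j,r)$ belongs to $\mathcal C_{ijr}$.

Order each cell by decreasing $P$, and let $\rho(\omega)$ be the rank of $\omega$ in its cell. Then $|E|\ge\rho(\omega)$. There are at most $M^2$ cells, each of size at most $2^M$, so $\sum_\omega1/\rho(\omega)\le(M+1)^3$. Gibbs' inequality for the distribution proportional to $1/\rho$ gives
$$\mathbb E[r]\ge\mathbb E[\log\rho]-1\ge H(P)-3\log(M+1)-1.$$
It follows that $\mathbb E[v_F]\le s(P;Q,R)+5\log(M+1)+6$. The label takes at most $(M+1)^3$ values, so Lemma A.2 with constant $X$ yields
$$S(\mathcal P,Q)\le\max_{P\in\mathcal P}s(P;Q,R)+8\log(M+1)+7.$$
Apply this to $\mathcal P^{\otimes n}$, $Q^n$ and $R^n$, with $nM$ in place of $M$. Dividing by $n$ and letting $n\to\infty$ proves (9).

We will also need a conditional form of this bound.

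**Lemma A.5.** *Let $(\mathcal P,Q)$ be a task on $\mathcal X\times\mathcal Y$. Let $R$ be a kernel and $M$ an integer with $Q(y|x),R(y|x)\ge2^{-M}$ on $\operatorname{supp}\mathcal P$. Then*
$$S(\mathcal P,Q)-S(X_*\mathcal P,X_*Q)\le\max_{P\in\mathcal P}s(P;Q,R)+\log(M+1)+2.$$
*For a conditional score, the right side also bounds $S_{\mathcal P,Q}(Y|X)$.*

*Proof.* For $j=0,\dots,M$, let $\mathcal C_{x,j}$ consist of the laws $P'$ on $\{y:(x,y)\in\operatorname{supp}\mathcal P\}$ with $s(P';Q(\cdot|x),R(\cdot|x))\le j$. This set is compact and convex. By (9) we may take $v_j=j$. For $P\in\mathcal P$, use the label
$$F=\big\lceil s(P(\cdot|X);Q(\cdot|X),R(\cdot|X))\big\rceil\in\{0,\dots,M\}.$$
Then $\mathbb E[F]\le s(P;Q,R)+1$, and Lemma A.2 applies. ∎

#### Step 5: Precise data models

We claim that
$$S(\{P\},Q)=aH(P)+c\,\mathbb E_P[\log(P/Q)].\tag{10}$$
By Step 1, the formula then holds for sub-probabilities $Q$ as well. The inequality "$\le$" is (9) with $R=P$.

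For the converse, first let $Q=P$ and put $B=\operatorname{supp}P$. For large $m$, choose positive integers $N_\omega$, $\omega\in B$, that sum to $2^m$ and satisfy $|N_\omega-2^mP(\omega)|\le1$. Let $\widetilde P$ be the law of $(\omega,Z)$, where $\omega\sim P$ and $Z$ is uniform on $N_\omega$ points.

The law $\widetilde P$ lives on $2^m$ points and is within total variation distance $|B|2^{-m}$ of the uniform law $u$. For large $m$ we also have $u\ge\widetilde P/2$. Use Lemma A.3, then (7), then S3 with (9):
$$\begin{aligned}
am=S(\{u\},u)&\le S(\{\widetilde P\},u)+2+o(1)\\
&\le S(\{\widetilde P\},\widetilde P)+3+o(1)\\
&\le S(\{P\},P)+a\,\mathbb E_P[\log N_\omega]+3+o(1).
\end{aligned}$$
Since $m-\mathbb E_P[\log N_\omega]\to H(P)$, we get $S(\{P\},P)\ge aH(P)-3$. Applying this to $P^n$ removes the constant.

For general $Q$, choose $\eta\in(0,1]$ with $\eta P\le Q$. Append a bit that equals 1 under the data model. Given $\omega\in B$, forecast this value with probability $\eta P(\omega)/Q(\omega)$. On the support of the data model, the joint forecast is $\eta P$. By (7), S3 and (6),
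$$aH(P)-c\log\eta\le S(\{P\},Q)-c\,\mathbb E_P[\log(\eta P/Q)].$$
This proves (10).

#### Step 6: The lower bound

Fix a mixture over $\mathcal P$ with positive rational weights, and let $\Phi$ be the bracket in (1). Take $n$ such that all $n\pi_g$ are integers. Let $T$ be the set of sequences $t\in\{1,\dots,G\}^n$ in which each $g$ occurs $n\pi_g$ times. By Stirling's formula, $\log|T|=nH(\Theta)+O(\log n)$. Put
$$P_t=P_{t_1}\times\dots\times P_{t_n},\qquad\mathcal P_T=\operatorname{conv}\{P_t:t\in T\}\subseteq\mathcal P^{\otimes n}.$$
We prove that
$$S(\mathcal P_T,Q^n)=n\Phi+O(\log n).\tag{11}$$
The upper estimate follows from (9) and convexity, because $s(P_t;Q^n,P_\pi^n)=n\Phi$ for every $t\in T$.

For the lower estimate, we make $t$ part of the outcome. Let $R(g|\omega)=\pi_gP_g(\omega)/P_\pi(\omega)$ be the posterior, defined arbitrarily when $P_\pi(\omega)=0$. On $\Omega^n\times\{1,\dots,G\}^n$, consider the task
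$$\mathcal J=\operatorname{conv}\{P_t\times\delta_t:t\in T\},\qquad\widetilde Q(\boldsymbol\omega,t)=\prod_{i=1}^nQ(\omega_i)R(t_i|\omega_i).$$
We estimate its score in two ways.

Fix $t^0\in T$. For each $t\in T$, choose a permutation of the coordinates that carries $t$ to $t^0$, and apply it to $\boldsymbol\omega$ while keeping $t$. This is a bijection of $\Omega^n\times T$. It carries $\mathcal J$ to $\{P_{t^0}\}\otimes V_{|T|}$. It carries the restriction of $\widetilde Q$ to $\mu\times u_{|T|}$, where $\mu=|T|\,\widetilde Q(\cdot,t^0)$ is a sub-probability. The definition of $R$ gives
$$\mathbb E_{P_{t^0}}[\log(P_{t^0}/\mu)]=nD(P_\pi\|Q)+nH(\Theta)-\log|T|.$$
By S2, (8) and (10),
$$S(\mathcal J,\widetilde Q)\ge n\big[aH(\omega|\Theta)+cD(P_\pi\|Q)+H(\Theta)\big]-O(\log n).$$

On the other hand, apply Lemma A.5 with feature $\boldsymbol\omega$, label $t$, kernel $R^n$ and $M=O(n)$. Every $P\in\mathcal J$ satisfies
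$$s(P;\widetilde Q,R^n)\le\mathbb E_P[-\log R^n(t|\boldsymbol\omega)]=nH(\Theta|\omega).$$
The marginal task for the feature is $(\mathcal P_T,Q^n)$. Therefore
$$S(\mathcal J,\widetilde Q)\le S(\mathcal P_T,Q^n)+nH(\Theta|\omega)+O(\log n).$$
Since $H(\Theta)-H(\Theta|\omega)=I(\Theta;\omega)$, the two estimates prove (11).

Finally, S1 and S2 give $nS(\mathcal P,Q)\ge S(\mathcal P_T,Q^n)$, so $S(\mathcal P,Q)\ge\Phi$. As $\Phi$ is continuous in the weights, we conclude that $S\ge S_{a,1,c}$. Together with Step 4, this proves the theorem. ∎

### A.3 Proof of Theorem 2.5

Sufficiency was shown in Appendix A.1. Conversely, let $S$ be a conditional score. By Theorem 2.2, its restriction to constant features is some $S_{a,b,c}$. F1 and F3 give
$$S(Y|X)\ge S(X,Y)-S(X).\tag{12}$$
If $b=0$, then (12) and F4 show that $S=0$. Otherwise rescale so that $b=1$.

For the upper bound, apply the last assertion of Lemma A.5 to $\mathcal P^{\otimes n}$, $Q^n$ and $R^n$, where $R$ is admissible. By F2,
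$$nS_{\mathcal P,Q}(Y|X)\le n\max_{P\in\mathcal P}s(P;Q,R)+O(\log n).$$
Divide by $n$, let $n\to\infty$, and use Lemma A.1.

For the lower bound, fix a mixture with positive rational weights and form $\mathcal P_T$ as in Step 6. For a variable $Z$, put
$$\Phi(Z)=aH(Z|\Theta)+I(\Theta;Z)+cD(Z_*P_\pi\|Z_*Q).$$
Apply (11) to the image tasks under $(X,Y)$ and under $X$. By F1, F2 and (12),
$$nS_{\mathcal P,Q}(Y|X)\ge S_{\mathcal P_T,Q^n}(Y^n|X^n)\ge n\big[\Phi(X,Y)-\Phi(X)\big]-O(\log n).$$
By the chain rules for $H$, $I$ and $D$, the difference $\Phi(X,Y)-\Phi(X)$ is the bracket in (3). Let $n\to\infty$ and take the supremum over mixtures. ∎

### A.4 Proof of Proposition 2.6

Since $A\le\overline R$, S3 holds. Invariance under relabelling follows as in Step 1. To obtain S1, it remains to show that $S(\mathcal P',Q)\le S(\mathcal P,Q)$ whenever $\mathcal P'\subseteq\mathcal P$.

Restrict $\Omega$ to the support of $Q$. By continuity, we may mix both sets with a small multiple of $Q$ and assume that all their elements have full support. Start from the task
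$$(\mathcal P\otimes\mathcal P'\otimes V_2,\ Q\times Q\times u_2),$$
and swap the first two coordinates whenever the third equals 1. This is a bijection that preserves the forecast.

After the swap, the first coordinate has data model $\operatorname{conv}(\mathcal P\cup\mathcal P')=\mathcal P$. Given any value of the first coordinate, the second also has data model $\mathcal P$. Given both, the third is vacuous. These last two statements use full support. By S2 and two applications of S3,
$$S(\mathcal P,Q)+S(\mathcal P',Q)+S(V_2,u_2)\le2S(\mathcal P,Q)+S(V_2,u_2).$$
Hence S1 holds. By Theorem 2.2, $S=S_{a,b,c}$, and $b>0$ because $S\ne0$.

Now fix a credal set $\mathcal P_\circ$ on $\mathcal X$ and a function $Z\ge0$, and put $L(x)=\lfloor nZ(x)\rfloor$. On the pairs $(x,y)$ with $y\in\{0,1\}^{L(x)}$, let $\mathcal P$ consist of all laws whose first marginal lies in $\mathcal P_\circ$. Take $Q(x,y)=2^{-L(x)}/|\mathcal X|$. The conditional task at $x$ has score $bL(x)\le bnZ(x)$, so
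$$S(\mathcal P,Q)\le S(\mathcal P_\circ,u_{|\mathcal X|})+bn\,A_{\mathcal P_\circ}(Z).$$

For $P\in\mathcal P_\circ$, let $\Theta$ choose an independent uniform string $y(x)$ for every $x$. Let $P_\Theta$ be the law of $(X,y(X))$ with $X\sim P$. This mixture has $I(\Theta;\omega)=\mathbb E_P[L]$. Thus (1) gives $S(\mathcal P,Q)\ge b\,(n\overline R_{\mathcal P_\circ}(Z)-1)$. Letting $n\to\infty$ yields $A_{\mathcal P_\circ}(Z)\ge\overline R_{\mathcal P_\circ}(Z)$. ∎

### A.5 Proof of Corollary 2.7

By (1) and (6), a score is independent of the forecast exactly when $c=0$. Lemma A.1 gives $S_{a,b,0}=U_{a,b}$.

For part 1, (1) shows that $S_{a,b,c}\ge S_{a,b,0}$. Conversely, taking $R=Q$ in Lemma A.1 gives
$$S_{a,b,c}(\mathcal P,Q)\le\max_{P\in\mathcal P}\big[aH(P)+bD(P\|Q)\big].$$
Now take the infimum over $Q$.

Part 2 and the first claim of part 3 follow from (1), $U_{a,b}(\{P\})=aH(P)$ and $U_{a,b}(V_2)=b\ge a$.

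Suppose that $U_{a,b}+U_{a',b'}$ is an uncertainty measure, with $b,b'>0$. By (2) it equals $U_{a+a',b+b'}$. Evaluate both sides on the convex hull of a point mass and a fair bit with disjoint supports. With $\psi(\lambda)=\log(1+2^\lambda)$, formula (5) gives
$$b\,\psi(a/b)+b'\,\psi(a'/b')=(b+b')\,\psi\Big(\frac{a+a'}{b+b'}\Big).$$
Since $\psi$ is strictly convex, $a/b=a'/b'$. The two measures are therefore proportional. ∎

### A.6 Proof of Theorem 3.3

For $P\in\Delta(\operatorname{supp}\mathcal Q)$, put $\kappa(P)=\min_{Q\in\mathcal Q}D(P\|Q)$. This function is finite and convex. It is also upper semicontinuous, because it equals the infimum over those $Q\in\mathcal Q$ that are positive on $\operatorname{supp}\mathcal Q$. In particular, the maximum defining $K$ is attained.

Let $Q^*$ attain $\kappa(P)$. Put $e=P/Q^*$ on $\operatorname{supp}P$ and $e=0$ elsewhere. Differentiating along the segment from $Q^*$ to any $Q\in\mathcal Q$ gives
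$$\overline R_{\mathcal Q}(e)\le1,\qquad\text{while}\qquad\mathbb E_P[\log e]=\kappa(P).\tag{13}$$

**$K$ satisfies the axioms.** C1 is data processing, C3 follows from the chain rule for $D$, and C4 and C5 are immediate. For C2, convexity reduces the maximum to products $P\times P'$, and product forecasts give "$\le$". For "$\ge$", every $R\in\mathcal Q\otimes\mathcal Q'$ satisfies $\mathbb E_R[ee']\le1$ by (13). Jensen's inequality then gives
$$D(P\times P'\|R)\ge\mathbb E_{P\times P'}[\log(ee')]=\kappa(P)+\kappa'(P').$$

**Sure outcomes.** Let $C$ be any calibration error. By C1 and C4, $C\ge0$. The function of the upper probability in C5 is thus nonnegative, and by C2 it turns products into sums. Hence there is $c\ge0$ with
$$C(\{\delta_\omega\},\mathcal Q)=-c\log\max_{Q\in\mathcal Q}Q(\omega).\tag{14}$$

**Lower bound.** Fix $P\in\mathcal P$, and choose $\eta\in(0,1]$ with $\eta e\le1$. Consider the data model $\{P\times\delta_1\}$ and the forecast $\mathcal Q\ltimes(\{\operatorname{Ber}(\eta e(\omega))\})$. The appended bit is surely 1, and by (13) the forecast gives this value upper probability at most $\eta$. By C1, C3 and (14),
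$$-c\log\eta\le C(\{P\},\mathcal Q)-c\,\mathbb E_P[\log(\eta e)].$$
Hence $C(\mathcal P,\mathcal Q)\ge C(\{P\},\mathcal Q)\ge c\,\kappa(P)$, and so $C\ge cK$.

**Upper bound for singletons.** Given $P$ and $Q$ with $\operatorname{supp}P\subseteq\operatorname{supp}Q$, choose $\eta\in(0,1]$ with $\eta Q\le P$ on $\operatorname{supp}P$. Put $P'=P\times\delta_1$ and $Q'=Q\times\operatorname{Ber}(\eta)$.

A maximal coupling of $P'$ and $Q'$ has conditional laws $R_x$ with $R_x(x)=Q'(x)/P'(x)$ for $x\in\operatorname{supp}P'$. Use $\{P'\}\ltimes(\{R_x\})$ as a forecast for the diagonal copy of $P'$. By C1, C3, C4 and (14),
$$C(\{P'\},\{Q'\})\le c\,\mathbb E_{P'}[\log(P'/Q')]=cD(P\|Q)-c\log\eta.$$
By C2, the left side equals $C(\{P\},\{Q\})-c\log\eta$. Thus $C(\{P\},\{Q\})\le cD(P\|Q)$.

**Upper bound in general.** For $\varepsilon>0$, choose $P_1,\dots,P_G\in\Delta(\operatorname{supp}\mathcal Q)$ within distance $\varepsilon$ of $\mathcal P$ whose convex hull contains $\mathcal P$. For instance, take the vertices of those cells of a fine triangulation that meet $\mathcal P$. Let $Q_g\in\mathcal Q$ attain $\kappa(P_g)$.

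Consider the data model $\operatorname{conv}\{\delta_g\times P_g\}$ and the forecast $V_G\ltimes(\{Q_g\})$. The second marginal of the data model contains $\mathcal P$, and that of the forecast is contained in $\mathcal Q$. By C1, C3 and C4,
$$C(\mathcal P,\mathcal Q)\le C(V_G,V_G)+\max_gC(\{P_g\},\{Q_g\})\le c\max_g\kappa(P_g).$$
Let $\varepsilon\to0$. Compactness and the upper semicontinuity of $\kappa$ give $C\le cK$. ∎
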